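# THE COST OF REMOVING THE ENDPOINT CONDITION FROM SPLIT EQUALITY PROBLEMS FOR MULTI-VALUED DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for split equality problems with multi-valued $k$-demicontractive mappings usually assume the endpoint condition: the mappings are single-valued at the solutions. We determine what happens without it, for deterministic and randomized methods that learn the mappings by evaluating them. For normalized data with a solution of norm at most $R$, put $\Lambda=4R^2/((1-k)^2\varepsilon^2)$. Under the endpoint condition, $\Lambda+1$ evaluations give residuals below $\varepsilon$. Without it, if each value has at most $m\ge2$ points and $\varepsilon$ is small, the optimal worst-case number of evaluations lies between $m^{c_m\Lambda}$ and $2m^{\Lambda}$, where $c_m>0$ and $c_m\to1$. If the values have dimension at most $m$, its logarithm is of order $mR^2/\varepsilon^2$ for fixed $k$ and small $\varepsilon$. For general closed bounded values in infinite dimension, no method always converges to a solution, even weakly. This already holds for a single mapping that is nonexpansive, convex-valued, demiclosed and hemicompact.

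**Keywords:** split equality problem; multi-valued demicontractive mapping; endpoint condition; extragradient method; oracle complexity.

**2020 AMS Subject Classification:** 47H04, 47H09, 47J25, 68Q17.

## 1. Introduction

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_3$, $B:H_2\to H_3$ are bounded linear operators. We write $CB(H_1)$ for the nonempty closed bounded subsets of $H_1$, $D$ for the Hausdorff metric, and $d(x,W)$ for the distance from a point to a set.

The split feasibility problem of Censor and Elfving [4] asks for a point of one convex set whose linear image lies in another. Moudafi and Al-Shemas [12] studied a symmetric version, in which fixed points $x^*,y^*$ of two mappings are linked by $Ax^*=By^*$. Wu, Chen and Shi [17] treated multi-valued quasi-nonexpansive mappings, and Chidume et al. [5] treated countable families of multi-valued demicontractive mappings.

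**Definition 1.1.** Let $T:H_1\to CB(H_1)$ and $\mathrm{Fix}(T)=\{x:x\in Tx\}$. The mapping $T$ is:

(i) *nonexpansive* if $D(Tx,Tx')\le\|x-x'\|$ for all $x,x'$;

(ii) *$k$-demicontractive*, where $0\le k<1$, if $\mathrm{Fix}(T)\ne\emptyset$ and
$$D(Tx,Tp)^2\le\|x-p\|^2+k\,d(x,Tx)^2,\qquad x\in H_1,\ p\in\mathrm{Fix}(T).\tag{1}$$

A nonexpansive mapping with a fixed point satisfies (1) for every $k$.

Let $T_i:H_1\to CB(H_1)$ and $S_i:H_2\to CB(H_2)$, $i\in\mathbb N$, be $k$-demicontractive, and let $f:C\to H_1$, $g:Q\to H_2$ be monotone and Lipschitz continuous. Kazmi, Furkan and Ali [10] sought $(x^*,y^*)\in C\times Q$ such that
$$x^*\in\bigcap_i\mathrm{Fix}(T_i),\qquad y^*\in\bigcap_i\mathrm{Fix}(S_i),\qquad Ax^*=By^*,\tag{2}$$
$$\langle fx^*,x-x^*\rangle\ge0\quad(x\in C),\qquad\langle gy^*,y-y^*\rangle\ge0\quad(y\in Q).\tag{3}$$
Let $\Gamma$ denote the solution set of (2)–(3). Their convergence theorem for a simultaneous extragradient method has three further hypotheses. Demiclosedness is used for weak convergence, and hemicompactness for strong convergence. Both conclusions use the *endpoint condition* at the common fixed points, and in particular
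$$T_ix^*=\{x^*\},\qquad S_iy^*=\{y^*\},\qquad (x^*,y^*)\in\Gamma,\ i\in\mathbb N.\tag{4}$$

The first two hypotheses can be weakened by changing the algorithm; see [1] for single-valued quasi-nonexpansive mappings. The third has been harder to remove. It appears in the work of Panyanak [14] and Song and Wang [16] on Mann and Ishikawa iterations. Shahzad and Zegeye [15] avoid it by assuming that the best approximation operator of $T$ is nonexpansive, but that operator satisfies the endpoint condition automatically. For finite unions of averaged operators, Dao and Tam [6] obtain local convergence.

The condition is a serious restriction. Under (4), every selection of $T_i$ satisfies the single-valued demicontractive inequality at the solutions, and the single-valued theory [2, 3] applies. So the problem is essentially multi-valued only when (4) fails. We ask whether any method, of whatever design, can then solve it, and at what cost.

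Count one evaluation for learning all the sets $T_ix$, $S_iy$ at a point $(x,y)$. Normalize the data as in Section 2, let $\Gamma$ contain a point of norm at most $R$, and put
$$\tau=\frac{(1-k)\varepsilon}{2},\qquad\Lambda=\frac{R^2}{\tau^2}.\tag{5}$$
We prove the following worst-case bounds for bringing all residuals below $\varepsilon$. The lower bounds allow randomization and hold when $\varepsilon/R$ is small in terms of $m$.

| Hypothesis on the values | Sufficient | Necessary |
|---|---|---|
| endpoint condition | $\Lambda+1$ | |
| at most $m\ge2$ points | $2m^{\Lambda}$ | $m^{c_m\Lambda}$, with $c_m>0$, $c_m\to1$ |
| dimension at most $m\ge1$ | $2\cdot3^{4(m+1)\Lambda}$ | $2^{cmR^2/\varepsilon^2}$, with $c>0$ absolute |

Thus allowing two points, or a segment, in place of one point turns a quadratic cost into an exponential one. For $m$-point values, trying every sequence of selections is optimal up to a factor in the exponent that tends to $1$. The examples behind the table have dimension polynomial in $\Lambda$. They use either one discontinuous mapping or a large finite family of nonexpansive mappings. We also give an exponential bound for one nonexpansive mapping with at most $(R/\varepsilon)^2$ values at each point.

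Finally, with infinite-dimensional values no method always converges to a solution, even when the data satisfy every hypothesis of [10] except the endpoint condition.

Hiding a solution from an algorithm is a classical technique of Nemirovsky and Yudin [13]. Hirsch, Papadimitriou and Vavasis [8] used it to obtain exponential bounds for Brouwer fixed points. Our difficulty is that (1) forces every value $Tx$ to contain a point leading towards the solution, and there may be only two points to choose from. The diagonal argument in Theorem 4.5 is of the kind introduced by Gold [7].

## 2. Preliminaries

Put $H=H_1\times H_2$, $K=C\times Q$, $F(x,y)=(fx,gy)$ and $G(x,y)=Ax-By$. Metric projections are denoted by $P$, and closed balls by $\mathbb B(c,r)$. The dimension of a set is that of its affine hull.

**Definition 2.1.** A mapping $T$ is *demiclosed* if $x_n\rightharpoonup x$ and $d(x_n,Tx_n)\to0$ imply $x\in Tx$. It is *hemicompact* if every bounded sequence with $d(x_n,Tx_n)\to0$ has a norm convergent subsequence.

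If $T$ is nonexpansive, then $d(x,Tx)$ is continuous in $x$. Hence a hemicompact nonexpansive mapping is demiclosed, and in finite dimension every nonexpansive mapping has both properties. If $\Phi,\Phi_1,\dots,\Phi_j$ are single-valued and nonexpansive and $W\in CB(H_1)$, then $x\mapsto\Phi x+W$ and $x\mapsto\{\Phi_1x,\dots,\Phi_jx\}$ are nonexpansive.

**Definition 2.2.** A *$(k,R)$-instance* is a problem (2)–(3) in which all $T_i,S_i$ are $k$-demicontractive, $F$ is monotone and $1$-Lipschitz, $\|G\|\le1$, and $\Gamma\cap\mathbb B(0,R)\neq\emptyset$. It is *regular* if all $T_i,S_i$ are demiclosed and hemicompact. With
$$\pi(z)=P_K\big(P_Kz-\tfrac12FP_Kz\big),$$
a point $z=(x,y)$ is an *$\varepsilon$-solution* if
$$\|Gz\|<\varepsilon,\qquad\|z-\pi(z)\|<\varepsilon,\qquad d(x,T_ix)<\varepsilon,\qquad d(y,S_iy)<\varepsilon\quad(i\in\mathbb N).$$

The bounds on $F$ and $G$ can be achieved by rescaling, which does not change $\Gamma$. Also, $z=\pi(z)$ holds exactly when $z\in K$ solves (3).

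**Definition 2.3.** A *method* knows the spaces and $C,Q,A,B,f,g,k,R$. An *evaluation* at $(x,y)$ reveals all the sets $T_ix$ and $S_iy$. Evaluation points and outputs are arbitrary functions of the earlier answers and of a random seed, measurable in the seed. An *iterative method* outputs a point $z_n$ after its $n$-th evaluation, for every $n$.

A class of instances *needs $N$ evaluations* if no method that is limited to fewer than $N$ evaluations returns an $\varepsilon$-solution with probability at least $1/2$ on every instance of the class.

In all our lower bounds, $H_2=H_3=Q=\mathbb R$, $f=g=0$, $B=0$ and $S_iy=\{0\}$. Unless otherwise stated, $C=H_1$ and $A=0$. Finite families are repeated periodically, and the variable $y$ is suppressed.

**Lemma 2.1** ([11]). Let $F$ be monotone and $1$-Lipschitz on $K$, and let $p\in K$ solve (3). For $q\in K$, put $u=P_K(q-\frac12Fq)$ and $q'=P_K(q-\frac12Fu)$. Then $\|q'-p\|^2\le\|q-p\|^2-\frac34\|q-u\|^2$.

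**Lemma 2.2.** A Euclidean space $E$ of dimension $r\ge1$ contains:

(i) a set of at most $3^r$ unit vectors, called a *net*, such that $\max_u\langle u,x\rangle\ge\|x\|/2$ for all $x\in E$;

(ii) $2^r$ points of norm at most $1$ with mutual distances at least $1/2$.

*Proof.* Take a maximal $1$-separated subset of the unit sphere and a maximal $\frac12$-separated subset of the unit ball, and compare volumes. ∎

**Lemma 2.3** (Johnson–Lindenstrauss [9], in polarized form). Given $j\ge2$ vectors in a Euclidean space and $\beta\in(0,1)$, there is a linear map $J$ into $\mathbb R^\nu$, with $\nu=O(\beta^{-2}\log j)$, such that
$$|\langle Ju,Jv\rangle-\langle u,v\rangle|\le\beta\|u\|\|v\|$$
for all $u,v$ among the given vectors.

**Lemma 2.4.** Consider instances indexed by $\ell\in\mathcal L$, with $\mathcal L$ finite, that have the same known data. Suppose there are sets $V_\ell$ and a reference rule for answering evaluations such that:

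- outside $V_\ell$, instance $\ell$ answers as the reference rule does and has no $\varepsilon$-solution;
- each point belongs to at most $M$ of the sets $V_\ell$.

Then these instances need $|\mathcal L|/(2M)-1$ evaluations.

*Proof.* Fix the seed of a method that makes at most $N$ evaluations, and run it against the reference rule. Its evaluation points and its output meet at most $(N+1)M$ of the sets $V_\ell$. For every other $\ell$, the run on instance $\ell$ is identical and fails. So the success probability, averaged over $\ell$, is at most $(N+1)M/|\mathcal L|$. ∎

The next two lemmas provide exponentially many candidate solutions. From any point that is not close to singling out one candidate, a few directions lead towards all of them.

**Definition 2.4.** A *test* is a finite nonempty set $U$ of unit vectors. Given points $(a_\ell)$, the test *catches $x$ with margin $\theta$* if
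$$\max_{u\in U}\langle u,a_\ell-x\rangle\ge\theta\qquad\text{for every }\ell.$$

Fix $\eta\in(0,1/4)$, put $s=\lceil4/\eta^2\rceil$, and fix one of the following settings. Implied constants may depend on these choices.

| Setting | $b$ | $\theta$ | $\kappa$ | Each test |
|---|---|---|---|---|
| (a) | $2$ | $1/5$ | $1$ | has the form $\{u,-u\}$ |
| (b) | any integer $\ge2$ | $1-\eta$ | $1$ | has at most $s^2b$ elements |
| (c) | $2^{m-2}$, $m\ge3$ | $1/8$ | $2$ | spans a space of dimension at most $m$ |

For $L\ge1$, put $L'=\lceil\eta L\rceil$ and $n=L+L'$. Consider the tree with root $o$ in which nodes at levels $0,\dots,L-1$ have $b$ children and nodes at levels $L,\dots,n-1$ have one child. It has $b^L$ leaves. The *path* of a node consists of that node and its ancestors.

**Lemma 2.5.** There are a Euclidean space $X$, orthonormal vectors $e_v\in X$ indexed by the nodes, points $a_\ell\in X$ indexed by the leaves, and a family of tests of the prescribed kind, involving $e^{O(L)}$ vectors in all, with the following properties.

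(i) $\|a_\ell\|^2\le\kappa(n+1)$. Moreover $\langle a_\ell,e_v\rangle=1$ if $v$ is on the path of $\ell$, and $\langle a_\ell,e_v\rangle=0$ otherwise.

(ii) If no test catches $x$ with margin $\theta$, then $x_v:=\langle x,e_v\rangle>\eta$ along the whole path of some leaf.

*Proof.* In (a) and (b), let $X$ be spanned by the $e_v$, and let $a_\ell$ be the sum of the $e_v$ over the path of $\ell$. In each setting, let $x$ be a point that no test catches.

(a) Use the tests $\{\pm e_v\}$. For each non-leaf $v$, also use $\{\pm u_v\}$, where $u_v$ is the normalization of $e_v-\sum_{v'}e_{v'}$, summed over the children of $v$. Note that $\langle u_v,a_\ell\rangle=0$ for all $\ell$.

It follows that $x_o>4/5$, that every $x_v$ is below $1/5$ or above $4/5$, and that $|x_v-\sum_{v'}x_{v'}|<\sqrt3/5$. Since $\sqrt3<2$, a non-leaf with $x_v>4/5$ has a child with $x_{v'}>4/5$. This produces the path.

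(b) Use all tests of at most $s^2b$ vectors chosen from the $e_v$ and the vectors
$$u_W=-s^{-1/2}\sum_{v\in W}e_v,\qquad |W|=s.$$
Call $v$ *heavy* if $x_v>\eta$. The root is heavy, since otherwise $\{e_o\}$ catches $x$. Each level has fewer than $s$ heavy nodes. Indeed, a set $W$ of $s$ heavy nodes on one level would give
$$\langle u_W,a_\ell-x\rangle\ge(\eta s-1)/\sqrt s\ge1\quad\text{for all }\ell.$$

Let $\mathcal H$ be the set of nodes whose whole path is heavy, and suppose that it contains no leaf. Choose a deepest node of $\mathcal H$. Let $W$ consist of the last $s$ nodes of its path, or of the whole path if that is shorter, and let $w$ be the top node of $W$. At most $s(s-1)$ nodes of $\mathcal H$ lie at or below $w$.

If the path of $\ell$ contains $w$, it leaves $\mathcal H$ at a non-heavy child $v'$ of one of these nodes. Then $\langle e_{v'},a_\ell-x\rangle\ge1-\eta$. If the path of $\ell$ does not contain $w$, then $w\neq o$, $|W|=s$, and the path misses $W$. Then $\langle u_W,a_\ell-x\rangle\ge\eta\sqrt s\ge1$. So a test with at most $s(s-1)b+1\le s^2b$ vectors catches $x$, a contradiction.

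(c) For each non-leaf $v$, add an orthogonal summand $Y_v$ of dimension $m-2$. By Lemma 2.2(ii), give the children of $v$ *addresses* in the unit ball of $Y_v$, at mutual distances at least $1/2$. Let $a_\ell$ be the sum of the $e_v$ and of the addresses along the path of $\ell$. Then (i) holds.

For each node $v$ and child $v'$, use as a test a net of $E=\mathbb Re_v\oplus Y_v\oplus\mathbb Re_{v'}$. Since this test does not catch $x$, some leaf $\ell$, which we call a *witness* for $(v,v')$, satisfies $\|P_E(a_\ell-x)\|<1/4$. In particular, $x_o>3/4$.

Suppose $v$ is a non-leaf with $x_v>3/4$. The path of every witness for a pair $(v,v')$ contains $v$, and continues to a child whose address is at distance less than $1/4$ from $P_{Y_v}x$. There is only one such child, say $v''$. The witness for $(v,v'')$ therefore gives $x_{v''}>3/4$. This produces the path. ∎

**Lemma 2.6.** There is a constant $\sigma_0\in(0,1/4)$ with the following property. Let $R,t>0$ with $R/t$ sufficiently large, and put
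$$\sigma=\sigma_0R,\qquad L=\left\lfloor\frac{(1-2\eta)^2\theta^2}{(1+2\eta)\kappa}\cdot\frac{R^2}{t^2}\right\rfloor.\tag{6}$$
Then some space $\mathbb R^\nu$ with $\nu=O(L^2)$ contains $b^L$ points $p_\ell\in\mathbb B(0,R)$, unit vectors $\zeta_\ell$, and a finite family of tests of the prescribed kind, such that:

(i) every $x$ is caught with margin $t$, relative to $(p_\ell)$, or satisfies $\langle x,\zeta_\ell\rangle\ge3\sigma$ for some $\ell$;

(ii) $\langle p_\ell,\zeta_\ell\rangle\ge3\sigma$, and $\langle p_\ell,\zeta_j\rangle\le\sigma$ for $j\ne\ell$;

(iii) if $\|x\|\le2R$, then $\langle x,\zeta_\ell\rangle>\sigma$ for at most $M=8/\sigma_0^2$ indices $\ell$.

*Proof.* In Lemma 2.5, let $\hat\zeta_\ell$ be the normalized sum of the $e_v$ over the last $L'$ nodes of the path of $\ell$. These vectors are orthonormal, and $\langle a_\ell,\hat\zeta_j\rangle$ equals $\sqrt{L'}$ if $j=\ell$ and $0$ otherwise.

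Apply Lemma 2.3 to the $a_\ell$, the $\hat\zeta_\ell$ and all test vectors, with $\beta=\eta\theta/\sqrt{\kappa(n+1)}$. This gives $\nu=O(L^2)$. Put
$$h=\frac{t}{(1-2\eta)\theta},\qquad p_\ell=hJa_\ell,\qquad\zeta_\ell=\frac{J\hat\zeta_\ell}{\|J\hat\zeta_\ell\|},$$
and replace each test vector $u$ by $Ju/\|Ju\|$. Put $\rho=\sqrt{\eta/((1+2\eta)\kappa)}$ and $\sigma_0=\eta\rho/4$.

As $R/t\to\infty$, we have $\beta\to0$ and $h\sqrt{L'}/R\to\rho$. Eventually
$$\|p_\ell\|^2\le h^2(1+\beta)\kappa(n+1)\le h^2\kappa(1+2\eta)L\le R^2.$$
Uniformly in $j\ne\ell$,
$$\langle p_\ell,\zeta_\ell\rangle=\rho R+o(R),\qquad\langle p_\ell,\zeta_j\rangle=o(R),\qquad\langle\zeta_\ell,\zeta_j\rangle=o(1).$$
This proves (ii).

Suppose $r$ indices satisfy the inequality in (iii). Summing over them gives $r^2\sigma^2\le4R^2(r+r^2o(1))$. Eventually the right side is at most $4R^2r+r^2\sigma^2/2$, and so $r\le M$.

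For (i), apply Lemma 2.5(ii) to $\xi=J^*x/h$. If $\langle u,a_\ell-\xi\rangle\ge\theta$, then
$$\langle Ju,p_\ell-x\rangle\ge h(\theta-\beta\|a_\ell\|)\ge(1-\eta)h\theta.$$
After division by $\|Ju\|\le\sqrt{1+\beta}$, this is eventually at least $t$. So $x$ is caught whenever $\xi$ is. If $\xi$ is not caught, then $\langle\xi,\hat\zeta_\ell\rangle>\eta\sqrt{L'}$ for some $\ell$. Hence $\langle x,\zeta_\ell\rangle\ge4\sigma-o(R)\ge3\sigma$. ∎

## 3. Branching extragradient iterative algorithms

The upper bounds use the same three kinds of step as [10]. The difference is that every possible selection is followed.

**Algorithm 3.1.** Fix $\varepsilon>0$. Generation $0$ consists of the point $0\in H$, and each later generation consists of the successors of the preceding one. Examine the generations in order. At each point $z=(x,y)$, make one evaluation and use the first applicable rule.

(R1) If $\|Gz\|\ge\varepsilon$, the successor is
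$$z-\frac{\|Gz\|^2}{\|G^*Gz\|^2}\,G^*Gz.$$

(R2) If $\|z-\pi(z)\|\ge\varepsilon$, the successor is $P_K\big(P_Kz-\frac12F\pi(z)\big)$.

(R3) If $d(x,T_ix)\ge\varepsilon$ for some $i$, take the least such $i$. The successors are
$$\Big(x+\frac{1-k}2(w-x),\ y\Big),\qquad w\in T_ix.$$

(R4) If $d(y,S_iy)\ge\varepsilon$ for some $i$, proceed in the same way in the variable $y$.

(R5) Otherwise, stop and return $z$.

For finite-dimensional values, we branch over directions instead of points.

**Algorithm 3.2.** Modify (R3) as follows. Choose a net $U$ of the linear span of $T_ix-x$, and take the successors $(x+\frac\tau2u,\,y)$, $u\in U$. Modify (R4) in the same way.

**Remark 3.1.** Neither algorithm needs to know $R$. A returned point is an $\varepsilon$-solution by construction.

## 4. Main results

We begin with the upper bounds, which need neither demiclosedness nor hemicompactness.

**Theorem 4.1.** Consider a $(k,R)$-instance, and define $\Lambda$ by (5).

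(i) If (4) holds, Algorithm 3.1 with one arbitrary successor kept at each step stops within $\Lambda+1$ evaluations.

(ii) If every value has at most $m\ge2$ points, Algorithm 3.1 stops within $2m^\Lambda$ evaluations.

(iii) If every value has dimension at most $m\ge1$, Algorithm 3.2 stops within $2\cdot3^{4(m+1)\Lambda}$ evaluations.

*Proof.* Fix $p=(x^*,y^*)\in\Gamma$ with $\|p\|\le R$. We show that in Algorithm 3.1, under (i) or (ii), a point that is not returned has a successor whose squared distance to $p$ is smaller by at least $\tau^2$.

In (R1), $\langle G^*Gz,z-p\rangle=\|Gz\|^2>0$. So the step is defined, and the decrease is $\|Gz\|^4/\|G^*Gz\|^2\ge\varepsilon^2$.

In (R2), put $q=P_Kz$. By the projection inequality and Lemma 2.1, the decrease is at least
$$\|z-q\|^2+\tfrac34\|q-\pi(z)\|^2\ge\tfrac38\varepsilon^2\ge\tau^2.$$

In (R3), suppose first that $T_ix$ is compact, and let $w\in T_ix$ be nearest to $x^*$. Since $x^*\in T_ix^*$, (1) gives
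$$\|w-x^*\|^2\le D(T_ix,T_ix^*)^2\le\|x-x^*\|^2+k\|w-x\|^2.$$
Under (4), the same inequalities hold for every $w\in T_ix$, without compactness. Expanding, we get
$$\langle w-x,x^*-x\rangle\ge\tfrac{1-k}2\|w-x\|^2.\tag{7}$$
The corresponding successor therefore gives a decrease of at least $\frac14(1-k)^2\|w-x\|^2\ge\tau^2$. Rule (R4) is symmetric.

Squared distances are nonnegative, so the algorithm stops in a generation of index at most $\Lambda$. Generation $j$ has one point in (i), and at most $m^j$ points in (ii). This proves both statements.

In (iii) the values are compact, and the span $E$ of $T_ix-x$ has dimension at most $m+1$. By (7), $\|P_E(x^*-x)\|\ge\tau$. So some vector $u$ of the net satisfies $\langle u,x^*-x\rangle\ge\tau/2$, and its successor gives a decrease of at least $\tau^2/4$. The algorithm stops in a generation of index at most $4\Lambda$, and each point has at most $3^{m+1}$ successors. ∎

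Our principal result is that this branching cannot be avoided.

**Theorem 4.2.** There are constants $c_m>0$, $m\ge2$, with $c_m\to1$ as $m\to\infty$, for which the following holds. Let $0\le k<1$, and let $\varepsilon/R$ be below a positive threshold that depends only on $m$. Then the regular $(k,R)$-instances whose values have at most $m$ points need
$$m^{c_m\Lambda}$$
evaluations. This remains true with $\dim H_1=O_m(\Lambda^2)$ for each of the following subclasses.

(i) All $T_i$ equal one mapping $T$, not required to be continuous. It has a unique fixed point $p$, and $Tp$ consists of two points at distance $O_m(\varepsilon)$.

(ii) $k=0$, and the $T_i$ form a finite family of nonexpansive mappings.

*Proof.* Let $c_m^*$ be the supremum of
$$\frac{(1-2\eta)^2\theta^2}{1+2\eta}\cdot\frac{\log b}{\log m}\tag{8}$$
over $\eta$ and over those settings (a), (b) whose tests have at most $m$ elements. Setting (a) shows that $c_m^*>0$. Setting (b), with $b=\lfloor m/s^2\rfloor$ and $\eta$ fixed but arbitrarily small, shows that $c_m^*\to1$. Put $c_m=(1-1/m)c_m^*$, and fix a setting for which (8) exceeds $c_m$.

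Apply Lemma 2.6 with $t=\tau$, and let $H_1=\mathbb R^\nu$. It suffices to construct $b^L$ instances that satisfy Lemma 2.4 with the constant $M$. Indeed, by (6), $b^L/(2M)-1\ge m^{c_m\Lambda}$ for large $\Lambda$. Put $\delta=4\varepsilon/\sigma_0$. We may assume that $\delta\le\sigma$, and hence that $\varepsilon\le\sigma\le R$.

**(i)** Define a reference mapping $T^0$ as follows, fixing all choices once and for all.

- If $\|x\|>2R$, put $T^0x=\{0\}$.
- If $\|x\|\le2R$ and a test $U$ catches $x$ with margin $\tau$, put $T^0x=x+\varepsilon U$.
- Otherwise, choose $j$ with $\langle x,\zeta_j\rangle\ge3\sigma$ and put $T^0x=\{x-\varepsilon\zeta_j\}$.

Fix $\ell$, and put
$$p=p_\ell,\qquad p'=p-\delta\zeta_\ell,\qquad V_\ell=\{x:\|x\|\le2R,\ \langle x,\zeta_\ell\rangle>\sigma\}.$$
By Lemma 2.6(ii), $\|p'\|\le R$ and $\mathbb B(p,3\delta/4)\subseteq V_\ell$. Define
$$Tx=\begin{cases}\{p,p'\},&\|x-p\|\le3\delta/4,\\ \{(p+p')/2\},&x\in V_\ell,\ \|x-p\|>3\delta/4,\\ T^0x,&x\notin V_\ell.\end{cases}$$
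Since $\delta/4\ge\varepsilon$, in every case
$$d(x,Tx)\ge\min\{\varepsilon,\|x-p\|\}.$$
Thus $\mathrm{Fix}(T)=\{p\}$, the mapping is demiclosed and hemicompact, and all $\varepsilon$-solutions lie in $V_\ell$.

It remains to check (1). For $x\in V_\ell$, the distance $D(Tx,Tp)$ is either $0$ or $\delta/2\le\|x-p\|$. For $\|x\|>2R$, it is at most $R\le\|x-p\|$.

Now let $\|x\|\le2R$ and $x\notin V_\ell$. Every point of $Tx$ is at distance $\varepsilon$ from $x$. One of them is $x+\varepsilon u$ with $\langle u,p-x\rangle\ge\tau$. If $x$ is caught, this is the definition of catching. If not, then $j\ne\ell$, and $u=-\zeta_j$ satisfies $\langle u,p-x\rangle\ge2\sigma\ge\tau$. Consequently
$$d(p,Tx)^2\le\|x-p\|^2-2\varepsilon\tau+\varepsilon^2=\|x-p\|^2+k\varepsilon^2.\tag{9}$$
The other points of $Tx$ may lead away from $p$, but $p'$ accounts for them. Since $\langle p-x,\zeta_\ell\rangle\ge2\sigma$,
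$$\|x-p\|^2-\|x-p'\|^2=2\delta\langle p-x,\zeta_\ell\rangle-\delta^2\ge3\delta\sigma=12R\varepsilon.$$
As $\|x-p'\|\le3R$, every $w\in Tx$ satisfies
$$\|w-p'\|^2\le\|x-p'\|^2+6R\varepsilon+\varepsilon^2\le\|x-p\|^2.\tag{10}$$
Inequalities (9) and (10) bound both halves of the Hausdorff distance, and (1) follows. By Lemma 2.6(iii), Lemma 2.4 applies.

**(ii)** Here $\tau=\varepsilon/2$. Consider every collection of at most $m$ half-spaces
$$Z=\{x:\langle u,x\rangle\ge\langle u,p_j\rangle\},$$
with $u$ a test vector and $j$ a leaf, whose union contains all the $p_\ell$. There are finitely many such collections. With each one associate the mapping
$$x\mapsto\{2P_Zx-x:\ Z\text{ in the collection}\}.\tag{11}$$
It is nonexpansive, has at most $m$ values, and has every $p_\ell$ as a fixed point.

Suppose $U$ catches $x$. For each $u\in U$, choose $p_j$ minimizing $\langle u,p_j\rangle$ subject to $\langle u,p_j-x\rangle\ge\tau$, and discard $u$ if there is no such point. The resulting half-spaces cover all the $p_\ell$, and each is at distance at least $\tau$ from $x$. So one of the mappings (11) has residual at least $2\tau=\varepsilon$ at $x$. Thus no $\varepsilon$-solution is caught.

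Let $\Pi$ be the projection onto $\mathbb B(0,R)$, and let $Z_j=\{x:\langle x,\zeta_j\rangle\le\sigma\}$. Instance $\ell$ consists of all the mappings (11), together with the single-valued mappings
$$\Phi_j=P_{Z_j}\Pi\quad(j\ne\ell),\qquad\Phi_\ell=\Pi.\tag{12}$$
These are nonexpansive and fix $p_\ell$. The reference rule uses $P_{Z_j}\Pi$ for every $j$. It agrees with instance $\ell$ outside
$$V_\ell=\{x:\langle\Pi x,\zeta_\ell\rangle>\sigma\}.$$

An $\varepsilon$-solution $x$ is not caught, so $\langle x,\zeta_j\rangle\ge3\sigma$ for some $j$. If $j\ne\ell$, then $\|x-\Phi_jx\|\ge2\sigma>\varepsilon$, which is impossible. Hence $j=\ell$. Since $\|x-\Pi x\|<\varepsilon\le\sigma$, we obtain $x\in V_\ell$. Lemma 2.4 applies again. ∎

Convexity of the values does not remove the exponential cost.

**Theorem 4.3.** There is an absolute constant $c>0$ with the following property. Let $m\ge1$, and let $\varepsilon/R$ be below a positive threshold that depends only on $m$. Then the regular $(0,R)$-instances with convex values of dimension at most $m$ need
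$$2^{cmR^2/\varepsilon^2}$$
evaluations. This remains true when the $T_i$ form a finite family of nonexpansive mappings, $A$ has rank one, and $\dim H_1=O_m(R^4/\varepsilon^4)$.

*Proof.* Apply Lemma 2.6 with $\eta=1/10$ and $t=2\varepsilon$. Use setting (a) if $m\le2$, and setting (c) otherwise. In both cases $\log_2b\ge m/3$, and (6) makes $L$ at least an absolute multiple of $R^2/\varepsilon^2$.

Let $H_1=\mathbb R^\nu\times\mathbb R$ and $A(\xi,r)=r$. For a test $U$ with span $E$, put
$$\varphi_U(\xi)=\min_\ell\|P_E(p_\ell-\xi)\|,$$
$$T_U(\xi,r)=\big(P_{E^\perp}\xi+(E\cap\mathbb B(0,R))\big)\times\{\varphi_U(\xi)\}.$$
Since $|\varphi_U(\xi)-\varphi_U(\xi')|\le\|P_E(\xi-\xi')\|$, the map $(\xi,r)\mapsto(P_{E^\perp}\xi,\varphi_U(\xi))$ is nonexpansive. Hence so is $T_U$. Its values are balls of dimension at most $m$, and every $(p_\ell,0)$ is a fixed point.

Instance $\ell$ consists of all the $T_U$ and the mappings $(\xi,r)\mapsto\{(\Phi_j\xi,0)\}$, with $\Phi_j$ as in (12). It has the solution $(p_\ell,0)$.

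At an $\varepsilon$-solution, $|r|<\varepsilon$ and $|r-\varphi_U(\xi)|<\varepsilon$. Thus $\varphi_U(\xi)<2\varepsilon$ for every $U$, and $\xi$ is not caught. The argument following (12) now applies in the variable $\xi$. Lemma 2.4 gives the lower bound $b^L/(2M)-1$, which proves the claim. ∎

A single nonexpansive mapping is already exponentially hard if its number of values may grow polynomially.

**Theorem 4.4.** Let $R/\varepsilon$ be sufficiently large. Consider the regular $(0,R)$-instances in which $C$ is a polytope and all $T_i$ equal one nonexpansive mapping whose values have at most $(R/\varepsilon)^2$ points. These instances need $2^{R/(9\varepsilon)}$ evaluations.

*Proof.* Put $L=\lfloor R/(8\varepsilon)\rfloor-1$. After a dilation, we may assume that $\varepsilon=1/(8\sqrt L)$, and then $R\ge\sqrt{L+1}$.

Take the complete binary tree of depth $L$, and let $H_1$ have an orthonormal basis indexed by its nodes. Let $a_\ell$ be the indicator vector of the path of the leaf $\ell$, and let $C$ be the convex hull of the $a_\ell$. The coordinates of any $\xi\in C$ are nonnegative, do not increase down a path, and sum to $1$ on each level.

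Put $\omega=1/(4L)$. For a leaf $j$, let $\Psi_j$ replace $\xi_v$ by $\min\{\xi_v,\omega\}$ at every node that is not a proper ancestor of $j$. Let $\Psi_j^*$ do the same but leave $\xi_j$ unchanged. Instance $\ell$ uses the nonexpansive mapping
$$Tx=\{\Psi_jP_Cx:j\ne\ell\}\cup\{\Psi_\ell^*P_Cx\},$$
and $a_\ell$ is a solution.

For $\xi\in C$, fewer than $4L$ coordinates on each level exceed $\omega$. The point $\Psi_j\xi$ is determined by the deepest proper ancestor of $j$ whose coordinate exceeds $\omega$. So $Tx$ has at most $4L^2+1\le(R/\varepsilon)^2$ points.

The reference rule uses $\Psi_j$ for all $j$. It agrees with $T$ outside $V_\ell=\{x:(P_Cx)_\ell>\omega\}$. Each point lies in at most $4L$ of these sets.

Let $x$ be an $\varepsilon$-solution and put $\xi=P_Cx$, so that $\|x-\xi\|<\varepsilon$. The point of $Tx$ associated with some leaf $j$ is then within $2\varepsilon$ of $\xi$. The coordinates of $\xi$ at the $L$ siblings of the non-root nodes on the path of $j$ sum to $1-\xi_j$. All these coordinates are truncated at $\omega$, so the Cauchy–Schwarz inequality gives
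$$1-\xi_j\le L\omega+2\varepsilon\sqrt L=\tfrac12.$$
Thus $\xi_j>\omega+2\varepsilon$, and the coordinate $j$ cannot have been truncated. Hence $j=\ell$ and $x\in V_\ell$. Lemma 2.4 gives the bound $2^L/(8L)-1$, which is eventually at least $2^{R/(9\varepsilon)}$. ∎

With infinite-dimensional values, convergence itself becomes impossible to guarantee.

**Theorem 4.5.** Let $H_1=\ell_2\times\mathbb R$, $A(\xi,r)=r$ and $0<\delta<1$. For every iterative method there is a regular $(0,1)$-instance such that:

(i) all $T_i$ equal one nonexpansive mapping, whose values are closed convex sets of diameter $2\delta$;

(ii) $\Gamma$ has one or two points;

(iii) with probability at least $1/3$, the iterates do not converge weakly to a point of $\Gamma$.

In particular, every deterministic method fails on such an instance.

*Proof.* **Step 1: the instances.** Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$. The *children* of a ball $\mathbb B(c,\varrho)$ are the balls
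$$\mathbb B\big(c+\tfrac\varrho2e_i,\tfrac\varrho4\big),\qquad i\ge1.$$
They are pairwise disjoint and lie in $\mathbb B(c,3\varrho/4)$.

A *configuration* consists of two finite or infinite chains of successive children. One starts at $\mathbb B(e_0/2,1/4)$ and the other at $\mathbb B(-e_0/2,1/4)$. Associate with it the $1$-Lipschitz function
$$\varphi(\xi)=\inf\Big\{\frac\varrho{12}+d\big(\xi,\mathbb B(c,3\varrho/4)\big)\Big\},\tag{13}$$
where the infimum runs over the balls $\mathbb B(c,\varrho)$ of the two chains.

Outside $\mathbb B(c,\varrho)$, its term in (13) equals $\varrho/3+d(\xi,\mathbb B(c,\varrho))$, which is at least the term of its parent. So appending a child changes $\varphi$ only inside that child.

The zero set $Z$ of $\varphi$ consists of the limit points of the infinite chains. These points lie in the unit ball and have $e_0$-coordinate $\pm1/2$. If $Z\ne\emptyset$, then (13) shows that $\varphi(\xi_n)\to0$ implies $d(\xi_n,Z)\to0$.

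Define
$$T(\xi,r)=\mathbb B\big((1-\delta)\xi,\delta\big)\times\Big\{\sqrt{r^2+\delta\varphi(\xi)^2}\Big\}.$$
This is the translate of a fixed set by a nonexpansive map, because $(1-\delta)^2+\delta\le1$. So $T$ is nonexpansive. Moreover,
$$d\big((\xi,r),T(\xi,r)\big)^2=\delta^2d\big(\xi,\mathbb B(0,1)\big)^2+\Big(\sqrt{r^2+\delta\varphi(\xi)^2}-r\Big)^2.$$
Hence $\mathrm{Fix}(T)=Z\times[0,\infty)$, and the solution set is $Z\times\{0\}$.

Along a bounded sequence with residual tending to zero, $\varphi(\xi_n)\to0$. If at least one chain is infinite, $T$ is therefore hemicompact, and hence demiclosed. The instance is then regular and satisfies (i) and (ii).

**Step 2: extending a chain unnoticed.** Fix the method and a sequence of signs $\mathbf s=(s_1,s_2,\dots)$. Start with the two initial balls, and call the resulting function $\varphi_0$.

Given $\varphi_{n-1}$, run the method for $n$ evaluations against the associated mapping. The last ball of the chain with sign $s_n$ has infinitely many disjoint children. So some child contains the $\xi$-component of one of these $n$ evaluation points with probability at most $2^{-n}$. Append the first such child to obtain $\varphi_n$.

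The limiting configuration defines an instance $I(\mathbf s)$. Except with probability at most $2^{-n}$, the first $n$ steps of the run are the same for every $\varphi_j$ with $j\ge n$. They are then also the same for $I(\mathbf s)$. Since $\varphi_n$ depends only on $s_1,\dots,s_n$, we obtain the following fact:

($*$) If $\mathbf s$ and $\mathbf s'$ share their first $n$ signs, then the iterates $z_n$ for $I(\mathbf s)$ and $I(\mathbf s')$ coincide except with probability at most $2^{1-n}$.

**Step 3: oscillation.** Suppose that on every $I(\mathbf s)$ the method converges weakly to a solution with probability greater than $2/3$. Let $\chi_n$ be the $e_0$-coordinate of $z_n$. If $\mathbf s$ is eventually equal to the sign $(-1)^j$, there is just one solution. Then
$$\Pr\big((-1)^j\chi_n>1/4\big)>2/3\qquad\text{for all large }n.\tag{14}$$

Construct $\mathbf s$ in blocks, starting with $n_0=0$. Having fixed the first $n_{j-1}$ signs, continue provisionally with $(-1)^j$ forever. Choose $n_j>n_{j-1}$ at which (14) holds, and fix the first $n_j$ signs. By ($*$), the final sequence satisfies
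$$\Pr\big((-1)^j\chi_{n_j}>1/4\big)>2/3-2^{1-n_j}\qquad(j\ge1).$$
So each of the events "$\chi_n>1/4$ infinitely often" and "$\chi_n<-1/4$ infinitely often" has probability at least $2/3$. Both occur with probability at least $1/3$, and then $(z_n)$ does not converge weakly. This contradicts the supposition. ∎

**Remark 4.1.** The failure in Theorem 4.5 concerns convergence to a point. On these instances, one can enumerate a dense subset of the unit ball and keep the point with the least value of $|Ax|+d(x,Tx)$ found so far. By hemicompactness, its distance to $\Gamma$ tends to zero. So the second solution allowed in (ii) is necessary.

Theorems 4.1 and 4.2 together identify the exponent.

**Corollary 4.1.** Fix $k\in[0,1)$ and $R>0$. Consider the $(k,R)$-instances whose values have at most $m$ points. Let $N_m(\varepsilon)$ be the least number of evaluations with which a method finds an $\varepsilon$-solution of each of them with probability at least $1/2$. Then
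$$\lim_{m\to\infty}\liminf_{\varepsilon\to0}\frac{\varepsilon^2\log N_m(\varepsilon)}{\log m}=\lim_{m\to\infty}\limsup_{\varepsilon\to0}\frac{\varepsilon^2\log N_m(\varepsilon)}{\log m}=\frac{4R^2}{(1-k)^2}.$$
The same holds for deterministic methods, and also when only regular instances are admitted.

We have not determined the best constant $c_m$ for a fixed $m$. Nor do we know whether the cost is exponential for a single nonexpansive mapping whose number of values stays bounded as $\varepsilon\to0$.

## 5. Numerical example

The following exact computation shows why more than one selection has to be followed.

**Example 5.1.** Let $H_1=H_2=H_3=C=Q=\mathbb R$, $f=g=0$, $Ax=x/2$ and $By=y/2$. For all $i$, let
$$T_ix=\{-4-x,\ 8-x\},\qquad S_iy=\{2-y,\ 8-y\}.$$
These mappings are nonexpansive, with fixed point sets $\{-2,4\}$ and $\{1,4\}$. Thus $\Gamma=\{(4,4)\}$, and the instance is regular, but (4) fails.

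Take $k=0$ and $\varepsilon=1$. Every $\varepsilon$-solution lies in $(7/2,9/2)^2$. Rule (R1) replaces both coordinates by their mean, and (R2) never applies. Rules (R3) and (R4) replace one coordinate by a fixed point of the corresponding mapping.

If only the nearest point of each value is selected, the iterates starting from $(0,0)$ stay in $[-2,1)\times[-2,1]$. They never reach an $\varepsilon$-solution. Algorithm 3.1 also follows the branch below, and so it stops by generation $6$.

| Generation | $(x,y)$ | Rule applied | Squared distance to $(4,4)$ |
|---|---|---|---|
| 0 | $(0,0)$ | (R3), $w=8$ | 32 |
| 1 | $(4,0)$ | (R1) | 16 |
| 2 | $(2,2)$ | (R3), $w=6$ | 8 |
| 3 | $(4,2)$ | (R1) | 4 |
| 4 | $(3,3)$ | (R3), $w=5$ | 2 |
| 5 | $(4,3)$ | (R4), $w=5$ | 1 |
| 6 | $(4,4)$ | (R5) | 0 |
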